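# Singles in stable marriages on regular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We place $N$ men and $N$ women with independent uniform costs on a bipartite network in which everybody has $D$ acquaintances. Partners are accepted only if their cost is below a threshold $\Delta$. For $1000\le D\le N/(100\log N)$ we construct networks on which singles occur with probability tending to one, even without a threshold. On a random network about $(\log N)^2$ acquaintances suffice to exclude them. We prove that the degree reached by the construction is optimal up to a factor $O(\log\log N)$. We also locate the limit of the Dzierzawa–Oméro formula for the number of singles. For $D\to\infty$ and $D\Delta^2\ge25$, it holds on every regular network if $\Delta\le(1-\epsilon)\log D/\sqrt D$, and fails on some if $\Delta\ge(1+\epsilon)\log D/\sqrt D$.

*Keywords:* stable marriage, acceptance threshold, regular graphs

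## 1. Introduction

Mean-field arguments describe a large population by assuming that all its members live in the same environment. Their predictions usually depend on how many neighbours each individual has, and not on who these neighbours are. To learn how far such a prediction can be trusted, one has to look for the arrangement of neighbours that is least favourable to it.

For the stable marriage problem [1–3] with random costs, Dzierzawa and Oméro [4] obtained two predictions of this kind. They introduced an acceptance threshold $\Delta$ into a society of $N$ men and $N$ women, so that each person has on average $d=N\Delta^2$ mutually acceptable partners. They found that the fraction of singles decays like $e^{-\sqrt d}$, and that the last single disappears at $d\simeq(\log N)^2$.

Both predictions have since been confirmed when the acceptable pairs form a random graph. Kanoria, Min and Qian [5] determined the number of singles up to a factor $\exp(d^{0.3})$ for $1\ll d\ll(\log N)^2$. Potukuchi and Singh [6] proved that $(\log N)^2$ is the sharp threshold, and Pittel [7] studied the same transition by means of integral formulas. Inhomogeneous preferences have been treated under a contiguity condition by Ashlagi, Braverman and Zhao [8].

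Here we suppose that everybody knows exactly $D$ persons of the other sex, and we allow an arbitrary network of acquaintances. The mean-field argument then makes the same two predictions with $d=D\Delta^2$. We determine how far they hold on all such networks.

* **The last single.** For $N/D\to\infty$ we construct networks that have singles whenever $1000\le d\le e^{N/(100D)}$. Conversely, for $N\to\infty$ any given regular network is free of singles if $d\ge(\log N)^{1600N/D}$. Both statements hold with probability tending to one. For $\Delta=1$, the degree that excludes singles on every regular network is therefore $N/\log N$, up to a factor $O(\log\log N)$.
* **The number of singles.** For $D\to\infty$ the formula of [4] is asymptotically exact on every regular network if $5\le\sqrt d\le(1-\epsilon)\log D$. The constant $1$ cannot be increased. For $\Delta=1$ and large $D$, the largest possible mean fraction of singles lies between $c/(D\log D)$ and $C/D$, in place of $e^{-\sqrt D}$.

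Section 2 fixes the notation. The construction is given in Section 3. In Section 4 we bound the partition sum on an arbitrary regular network and deduce the number of singles. Section 5 shows that the construction is nearly optimal, and Section 6 lists what remains open. Three calculations are placed in appendices.

## 2. The stable marriage model on a network

A *network* is a simple $D$-regular bipartite graph on $N$ men and $N$ women. We write $i\sim j$ if man $i$ and woman $j$ are acquainted. Each edge carries a cost $x(i,j)$ for the man and a cost $y(j,i)$ for the woman. All costs are independent and uniform on $[0,1]$.

Given $\Delta\in(0,1]$, an edge is *acceptable* if both its costs are below $\Delta$. Marriages are formed only along acceptable edges. We put
$$p=\Delta^2,\qquad d=pD,\qquad q=N/D .$$

From now on costs are measured in units of $\Delta$. Thus each edge is acceptable with probability $p$, and acceptable edges have independent uniform costs. The *energy* $x_i$ or $y_j$ of a married person is the cost of his or her marriage. Singles have energy $1$. A matching is *stable* if no acceptable edge satisfies $x(i,j)<x_i$ and $y(j,i)<y_j$.

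We use two standard facts, valid also for incomplete lists and unequal numbers of men and women [1,3].

1. The man-oriented Gale–Shapley (GS) algorithm produces a stable matching, whatever the order of the proposals. A man rejected by a woman during the algorithm is not married to her in any stable matching.
2. The same persons are single in all stable matchings.

Let $N_s$ be the number of single men, and let $\langle\cdot\rangle$ denote the average over the costs. The prediction of [4, Section 5], written in terms of $d$, is $N_s\simeq Ns$, where
$$s=e^{-a_0},\qquad a_0^2=d\,(1-e^{-a_0}),\qquad a_0>0. \tag{1}$$
For $d\ge25$ we have $4\le a_0\le\sqrt d$, and $a_0=\sqrt d-o(1)$ as $d\to\infty$. The letters $c,C$ denote positive absolute constants.

## 3. Chains of unequal societies

Our building block is the society with one surplus man, examined in [4, Section 6] and later in [9]. We join many copies into parallel chains whose links are alternately weak and strong. A similar shape was used by Abért, Csikvári, Frenkel and Kun [10] to make the uniform perfect matching of a regular graph very unevenly distributed.

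If nobody is single, one chain must be married along all its weak links. We shall see that stability then requires a number of proposals that grows geometrically along the chain.

**Theorem 1.** *Let $d\ge1000$.*

*(a) For every $L\ge1$ there is a connected network $G_L$ with $N=(60L+1)D$, not depending on $\Delta$, on which*
$$P(N_s=0)\le60\sqrt d\;2^{-L}. \tag{2}$$

*(b) For every $N\ge62D$ there is a network on which $P(N_s=0)\le125\sqrt d\;2^{-q/60}$.*

*(c) If $q\ge C\log d$, there is a network on which $\langle N_s\rangle\ge cN/(D\log d)$.*

The bound in (b) tends to zero if $q\to\infty$ and $d\le e^{q/100}$. This includes the case $\Delta=1$, $1000\le D\le N/(100\log N)$, $N\to\infty$.

### The construction

A *club* consists of $D$ men and $D-1$ women, with every man knowing every woman. Each man also has one *outside acquaintance*, a woman who belongs to no club.

Write $D$ as a sum of 60 integers, each equal to $\lfloor D/60\rfloor$ or $\lceil D/60\rceil$. For each summand $r$ form a chain
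$$B_0,\ w_1,\ B_1,\ w_2,\ \dots,\ w_L,\ B_L,\ w_{L+1}$$
of clubs $B_k$ and outside women $w_k$. The club $B_0$ and the woman $w_{L+1}$ are common to all 60 chains, which are otherwise disjoint.

For $0\le k\le L$, exactly $r$ men of $B_k$ know $w_{k+1}$. We call them the *forward* men of that chain. For $k\ge1$ the other $D-r$ men of $B_k$ know $w_k$ and are called *backward* men. The men of $B_0$ are divided among the chains. Everybody now has $D$ acquaintances, and there are $(60L+1)D$ persons of each sex. This is $G_L$.

Suppose that a matching has no singles. Then exactly one man of each club marries outside. The woman $w_{L+1}$ marries a forward man of $B_L$ in some chain. In that chain $w_L$ cannot marry into $B_L$, so she marries into $B_{L-1}$. Continuing in this way, we find:

$(*)$ *In some chain, $w_{k+1}$ is married to a forward man of $B_k$ for every $k=0,\dots,L$.*

### A club behaves like one man with a random list

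Call a man *active* if his outside edge is acceptable, and condition on the set of active men.

**Lemma 1.** *Using additional independent randomness, the active men of each club can be ordered so that the following hold.*

*(i) The orders are uniformly distributed, independent of each other, and independent of the costs $y$ of the outside women.*

*(ii) If a stable matching has no singles and man $i$ marries outside his club, then every active man preceding $i$ prefers his outside acquaintance to his wife.*

*Proof.* Give the men of the club a uniformly random priority order. Run the GS algorithm in the club, always letting the free man of highest priority propose, among those whose lists are not exhausted. Outside proposals are made in their turn but are always rejected. We call this the *auxiliary run*.

List the active men in the order of their outside proposals. Append those who make none in order of priority. The construction is symmetric in the active men and does not use the costs of the outside women. This gives (i).

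For (ii), consider the small society formed by the club and the outside acquaintance of $i$, who is now acceptable to $i$ alone. The given matching restricts to a stable matching of this society without singles. Hence the GS algorithm leaves no singles in it either, and $i$ must at some time propose outside.

Run that algorithm with the same priorities. Until $i$ proposes outside it agrees with the auxiliary run, apart from the rejected outside proposals of the other men. A man who precedes $i$ has therefore been rejected, in the small society, by every acceptable club woman whom he prefers to his outside acquaintance. By fact 1, none of these women is his wife. ∎

### Growth along a chain

Fix a chain. In this subsection only active men are counted, in the order of Lemma 1. Let $B_k$ contain $n_k^+$ forward and $n_k^-$ backward men.

Put $z_L=1$, or $z_L=\infty$ if $n_L^+=0$. For $k=L,\dots,1$ define:

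* $\rho_k$, the number of backward men of $B_k$ who precede its $z_k$-th forward man;
* $z_{k-1}$, the least $t$ such that $w_k$ prefers the $t$-th forward man of $B_{k-1}$ to each of the first $\rho_k$ backward men of $B_k$.

If there is no such $t$, or if $z_k=\infty$, put $z_{k-1}=\infty$.

Suppose that a stable matching without singles satisfies $(*)$ on this chain. Let the husband of $w_{k+1}$ be the $Z_k$-th forward man of $B_k$. Clearly $Z_L\ge z_L$. If $Z_k\ge z_k$, then by Lemma 1(ii) the first $\rho_k$ backward men prefer $w_k$ to their wives. By stability $w_k$ prefers her husband to all of them, so $Z_{k-1}\ge z_{k-1}$. Consequently
$$z_0\le n_0^+ . \tag{3}$$

On the other hand, Appendix A shows that, given the active men,
$$\langle z_{k-1}^{-1/2}\rangle\le2\sqrt{\pi\,\frac{n_k^++1}{n_k^-+1}}\;\langle z_k^{-1/2}\rangle . \tag{4}$$
By Markov's inequality, the conditional probability of (3) is at most $\sqrt{n_0^+}$ times the product of the $L$ factors in (4).

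The numbers $n_k^\pm$ are independent binomial variables. We have $\langle\sqrt{n_0^+}\rangle\le\sqrt d$, and for $d\ge1000$,
$$\Big\langle\frac{n_k^++1}{n_k^-+1}\Big\rangle\le\frac{pr+1}{p(D-r+1)}\le\frac{1+120/d}{59}<\frac1{16\pi}.$$
Each factor in (4) thus has mean at most $1/2$. Summing over the 60 chains proves (2).

For (b), take $L=\lfloor(q-2)/60\rfloor$. At least $D$ men and as many women are left over, and we place them on any $D$-regular bipartite graph.

For (c), take $L=\lceil\log_2(120\sqrt d)\rceil$. Use as many disjoint copies of $G_L$ as leave at least $D$ men over, and complete the network as before. Each copy contains a single man with probability at least $1/2$. This proves Theorem 1. ∎

## 4. The number of singles

We now show that no regular network departs much further from Eq. (1) than the one just constructed.

**Theorem 2.** *On every network with $d\ge25$,*
$$\Big\langle\big(\sqrt{N_s/N}-\sqrt s\,\big)^2\Big\rangle\le\frac{36\,a_0\log D}{D}. \tag{5}$$
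*If moreover $a_0\ge2\log D$, then*
$$\frac{\langle N_s\rangle}N\le s+\frac{9\log D}{D\,\big(\log(a_0/\log D)-\frac12\big)} . \tag{6}$$

Let $D\to\infty$ and fix $\epsilon>0$.

* If $5\le\sqrt d\le(1-\epsilon)\log D$, then $s\ge D^{-1+\epsilon}$. By (5), $N_s/(Ns)\to1$ in probability, uniformly over all networks. This includes the original model $D=N$.
* If $\sqrt d\ge(1+\epsilon)\log D$, then $s=O(D^{-1-\epsilon})$. On the networks of Theorem 1(c), $\langle N_s\rangle/(Ns)\to\infty$.
* If $\Delta=1$, then (6) gives $\langle N_s\rangle\le(18+o(1))N/D$.

The proof starts from Knuth's integral [2], read as a partition sum as in [4] and extended to singles as in [7]. We need two known inequalities.

*Bregman's inequality* [11]. A bipartite graph whose degrees on one side are $n_j\ge1$ has at most $\prod_j(n_j!)^{1/n_j}$ perfect matchings.

*Finner's inequality* [12]. Let $\nu$ be a finite measure, and let $f_j\ge0$ depend on the coordinates in a set $S_j$. If every coordinate lies in exactly $D$ of these sets, then
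$$\int\prod_jf_j\,d\nu^{N}\le\prod_j\Big(\int f_j^D\,d\nu^{S_j}\Big)^{1/D}.$$
Reductions of this kind for spin systems on regular bipartite graphs are due to Kahn [13] and Galvin and Tetali [14].

*Proof of Theorem 2.* Given a matching, let $\sigma_j$ be the fraction of singles among the acquaintances of woman $j$. Put
$$b_j=p\,{\sum_{i\sim j}}'x_i,\qquad \varphi(b)=\frac{1-e^{-b}}b\ge\frac1{1+b}.$$
The prime means that the married acquaintance of largest energy, if there is one, is omitted.

Let a matching $M$ have sets $U$ and $V$ of single men and women. The probability that its edges are acceptable and that it is stable is
$$\int\prod_{i\notin U}dx_i\ \prod_{j\in V}\prod_{i\sim j}(1-px_i)\ \prod_{j\notin V}\Big[p\int_0^1dy_j\prod_{i\sim j,\ i\ne M(j)}(1-px_iy_j)\Big]. \tag{7}$$
The factor of a single woman is at most $e^{-b_j}$. The inner integrand of a married woman is at most $e^{-b_jy_j}$, so her factor is at most $p\varphi(b_j)$. These bounds depend on $M$ only through $U$ and $V$.

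From $n!\le e\,n^{n+1/2}e^{-n}$ we get $(n!)^{1/n}\le(n+2+\log n)/e$. By Bregman's inequality, the number of matchings with given $U,V$ is therefore at most
$$\prod_{j\notin V}\frac De(1-\sigma_j+\omega),\qquad\omega=\frac{2+\log D}D .$$

Put $\gamma=e/a_0$ and insert the factor $\gamma^{|U|-|V|}=1$. Then sum over all $U$ and $V$, dropping the condition $|U|=|V|$. The sum over $U$ is absorbed in a measure $\nu$: Lebesgue measure on $[0,1]$, plus an atom of mass $\gamma$ that stands for a single man with $x=1$. The sum over $V$ gives each woman the factor
$$f_j=\gamma^{-1}e^{-b_j}+\frac de\,(1-\sigma_j+\omega)\,\varphi(b_j). \tag{8}$$

This factor depends only on her $D$ acquaintances. For any function $\Psi$, Finner's inequality now yields
$$\Big\langle\sum_{M\text{ stable}}e^{\sum_j\Psi(\sigma_j)}\Big\rangle\le\int\prod_jf_je^{\Psi(\sigma_j)}\,d\nu^N\le I^{\,q},\qquad I=\int\big(fe^{\Psi(\sigma)}\big)^Dd\nu^D. \tag{9}$$
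The right-hand side no longer depends on the network.

To estimate $I$, define for $\sigma\in[0,1]$ and $a>0$
$$K(\sigma,a)=\sigma\log\frac\sigma{e^{-a}}+(1-\sigma)\log\frac{1-\sigma}{1-e^{-a}},$$
$$J(\sigma,a)=K(\sigma,a)-(\sigma-s)\log\frac a{a_0}-\frac{(\sigma-s)^2}{2(1-s)} .$$
Appendix B proves that
$$I\le D^9\quad\text{if}\quad\Psi(\sigma)\le J(\sigma,a)+1/D\ \text{ for all }\sigma,a. \tag{10}$$
Appendix C proves that
$$J(\sigma,a)\ge\Psi_1(\sigma):=\frac{(\sqrt\sigma-\sqrt s)^2}{4a_0}, \tag{11}$$
and, when $a_0\ge2\log D$, that
$$J(\sigma,a)+\frac1D\ge\Psi_2(\sigma):=(\sigma-s)_+\Big(\log\frac{a_0}{\log D}-\frac12\Big). \tag{12}$$

Both $\Psi_1$ and $\Psi_2$ are convex. By regularity $\sum_j\sigma_j=N_s$, and a stable matching always exists. Hence (9), (10) and Jensen's inequality give $N\langle\Psi(N_s/N)\rangle\le9q\log D$ for both choices. These are (5) and (6). ∎

## 5. The critical threshold

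By Theorem 1, the value of $d$ at which the last single disappears can be exponentially large in $N/D$. The next result shows that it cannot be much larger.

**Theorem 3.** *If $N\to\infty$ and $d\ge(\log N)^{1600q}$, then $P(N_s=0)\to1$, uniformly over all networks. In particular this holds for $\Delta=1$ and $D\ge2000\,N\log\log N/\log N$.*

In the chain of Section 3 the scale of the energies changes gradually from club to club. When $q$ is small there are too few people to fill all intermediate scales, so some range of scales is almost empty. We count singles by balancing edges and marriages across this gap.

*Proof.* Put
$$\ell=\log N,\qquad\lambda=\ell^{20},\qquad\delta=11/\lambda,\qquad\kappa=\sqrt{20\delta},\qquad\eta=1/(20q).$$
Since $d\le N$, the hypothesis implies $q=o(\ell)$. Hence $\delta N$ and $\kappa N$ are both $o(\eta D)$, and $\eta D\to\infty$. We assume throughout that $N$ is large.

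**Step 1. A partition that does not depend on the costs.** Call a set of persons *nearly closed* if at most $5\delta ND$ edges leave it. Start from the partition with one part. As long as some nearly closed set splits a part into two pieces of at least $\kappa N$ persons each, split that part.

The process stops with at most $2/\kappa$ parts. The number of edges between different parts is at most $10\delta ND/\kappa=\kappa ND/2$.

A part with $n\ge\kappa N$ members therefore has internal degree sum at least $nD/2$. Being bipartite, it has internal degree sum at most $n^2/2$. Thus every part has at least $D$ members, and there are at most $2q$ parts.

A person is *attached* to a part if at least $\eta D$ of his or her acquaintances lie in it. Everybody is attached to some part. For parts $A,A'$, let $F(A,A')$ be the set of edges with one end attached to $A$ and the other attached to $A'$.

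**Step 2. Two properties of all stable matchings.** Define $b'_i$ for men as $b_j$ was defined for women. With probability $1-o(1)$, every stable matching satisfies
$$y_jb_j\le\ell^2,\qquad x_ib'_i\le\ell^2\qquad\text{for all }i,j. \tag{13}$$
Indeed, imposing $y_jb_j>\ell^2$ in (7) for one woman replaces $f_j$ by at most $e^{-\ell^2}(\gamma^{-1}+f_j)$. This is at most $D^2e^{-\ell^2}f_j$, because $f_j\ge1/(2D)$ and $\gamma^{-1}\le\sqrt D/e$. By (9) and (10) with $\Psi=0$, and by symmetry between the sexes, (13) fails with probability at most $2ND^{2+9q}e^{-\ell^2}=o(1)$.

Next let $\theta_j$ be the fraction of acquaintances of $j$ with $x_i\le b_j/(\lambda d)$. Let $\chi_j$ be the indicator of $y_j\le\varphi(b_j)/\lambda$. The last paragraph of Appendix B shows that
$$\Big\langle\sum_{M\text{ stable}}e^{\sum_j(\theta_j+\chi_j)}\Big\rangle\le D^{9q}e^{8N/\lambda}. \tag{14}$$
So with probability $1-o(1)$ every stable matching also satisfies
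$$\sum_j(\theta_j+\chi_j)\le9N/\lambda . \tag{15}$$
Fix a stable matching with these two properties.

**Step 3. The gap.** Define the *level* of a man as $x_i$, and that of a woman as $b_j/d$. Call an edge *rough* if the levels of its ends differ by more than a factor $\lambda$.

By the definition of $b_j$, at most $D/\lambda+1$ acquaintances of $j$ have $x_i>\lambda b_j/d$. Together with (15), this leaves at most $\delta ND$ rough edges.

Consider the numbers $t=\lambda^{-13k}$ with $1\le k\le\lfloor4q\rfloor+1$. There are at most $5q$ of them. Since $d\ge\lambda^{80q}$, each satisfies
$$1/t\ge\lambda^{13},\qquad dt\ge\lambda^{13}. \tag{16}$$
The intervals $[t\lambda^{-6},t\lambda^6]$ are disjoint, so one of them contains the levels of fewer than $D/2$ persons. Fix this $t$.

Call a person *high* if the level exceeds $t\lambda^5$, and *low* if it is below $t\lambda^{-5}$. Anybody else has more than $D/2$ rough edges, so there are at most $4\delta N$ such persons. Every edge leaving the set of high persons is rough or ends at one of these. The high persons therefore form a nearly closed set.

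By Step 1 each part is of one of two kinds. In an *upper* part all but at most $\kappa N$ members are high. In a *lower* part at most $\kappa N$ are high. By (15), all but $o(\eta D)$ of the women in a lower part are low and have $\chi_j=0$.

**Step 4. Favoured persons.** Call a woman *favoured* if she is attached to an upper part. Call a man *favoured* if he is attached to a lower part.

We rescale men's costs by $1/t$ and women's costs by $dt$. For $\alpha,\beta\le\lambda$, a given edge is acceptable with scaled costs below $\alpha$ and $\beta$ with probability $\alpha\beta/D$, for each fixed $t$.

A favoured woman has $b_j\ge p(\eta D/2)t\lambda^5$. A low woman with $\chi_j=0$ has $y_j\ge1/(\lambda(1+b_j))\ge\lambda^4/(2dt)$, so a favoured man has $b_i'\ge\eta\lambda^4/(4t)$. By (13),
$$\text{every favoured person has scaled energy at most }\lambda^{-3}. \tag{17}$$
By (16), singles have scaled energy at least $\lambda^{13}$. So all favoured persons are married.

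Let $E_0$ and $M_0$ count the edges and marriages between two unfavoured persons. Let $E_1$ and $M_1$ count those between two favoured persons, and put $E=E_0+E_1$.

Consider the number of unfavoured men minus the number of favoured women. By regularity it equals $(E_0-E_1)/D$. By counting marriages it equals $N_s+M_0-M_1$. Hence
$$N_s=\frac{E_0-E_1}D-M_0+M_1. \tag{18}$$

We need two facts about these edges. An unfavoured man has at most $2q\eta D=D/10$ acquaintances in lower parts, and an unfavoured woman has at most $D/10$ in upper parts. Call an unfavoured man in a lower part, or an unfavoured woman in an upper part, *misplaced*. Such a person has at least $0.9D$ edges to other parts. So at most $2\kappa N=o(\eta D)$ persons are misplaced. The first fact follows:
$$\text{an unfavoured person has at most }D/5\text{ unfavoured acquaintances.} \tag{19}$$

A person attached to parts of both kinds is favoured. By the bound on misplaced persons, he or she has at least $\eta D/2$ favoured acquaintances. There are thus at most $4E_1/(\eta D)$ such persons.

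Every edge counted by $E$ lies in some $F(A,A')$ with $A$ upper and $A'$ lower. Conversely, an edge of such a set is counted by $E$ unless one of its ends is attached to parts of both kinds. There are at most $q^2$ such pairs of parts, which gives the second fact:
$$\sum_{A\text{ upper},\ A'\text{ lower}}|F(A,A')|\le q^2\,(E+4E_1/\eta)\le81q^3E. \tag{20}$$

**Step 5. Few marriages join two favoured persons.** For given $t$, call an edge *attractive* if it is acceptable and both scaled costs are at most $\lambda$. Call it *cheap* if in addition one of them is at most $\lambda^{-3}$. A person on a cheap edge is *lucky*.

An edge is cheap with probability at most $2\lambda^{-2}/D$, and a person is lucky with probability at most $2\lambda^{-2}$. The sets $F(A,A')$ do not depend on the costs. By Markov's inequality, with probability $1-O(q^3/\lambda)$ the following holds for all $t,A,A'$: the set $F=F(A,A')$ contains at most $|F|/(\lambda D)$ cheap edges and at most $|F|/\lambda$ edges with a lucky end.

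By (17), a marriage of two favoured persons is cheap. So (20) gives
$$M_1\le\frac E{10D}. \tag{21}$$
In the same way, at most $E/10$ of the edges counted by $E_0$ have a lucky end.

**Step 6. Many marriages join two unfavoured persons.** Consider an unfavoured person who is not lucky and does not belong to one of the $M_0$ marriages. This person is single, or is married to a favoured partner along an edge that is not cheap. In both cases the scaled energy exceeds $\lambda$. Let $Q$ be the set of edges joining two such persons. By stability, $Q$ contains no attractive edge.

Fix $t$ and condition on the set of cheap edges. The other edges are then independently attractive, each with probability at least $(\lambda^2-2\lambda^{-2})/D\ge\lambda/D$. The set $Q$ contains no cheap edge. It is determined by the choice of upper parts and by the $2M_0$ married persons.

Hence the probability that, for some such choice and some $t$, the set $Q$ has at least $(M_0+1)D/10$ edges and none is attractive, is at most
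$$5q\,4^q\sum_{n\ge0}N^{2n}e^{-\lambda(n+1)/10}=o(1).$$
Outside this event, (19) and Step 5 give
$$E_0\le\frac E{10}+2M_0\frac D5+(M_0+1)\frac D{10},\qquad\text{that is,}\qquad M_0\ge\frac{2E_0}D-\frac E{5D}-\frac15 .$$
Inserting this and (21) into (18), we obtain
$$N_s\le\frac15-\frac{7E}{10D}<1 .$$
Thus $N_s=0$. ∎

## 6. Conclusions

On regular networks the two predictions of [4] have very different ranges of validity. For large $D$ and $d\ge25$, the formula for the number of singles is independent of the network up to $\Delta\simeq\log D/\sqrt D$. This is the critical threshold of a complete society of size $D$. Above it, chains of unequal societies keep a fraction $D^{-1+o(1)}$ of the population single, even when the threshold is removed.

The disappearance of the last single depends much more strongly on the network. For $\Delta=1$ it requires, in the worst case, a degree between $N/(100\log N)$ and $2000\,N\log\log N/\log N$. On a random network the corresponding degree is $(\log N)^2$.

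We have not closed the factor $\log\log N$ between these bounds. Nor have we closed the factor $\log D$ between Theorem 1(c) and Eq. (6). We conjecture that the construction has the right order in both cases, that is, $\langle N_s\rangle=O(N/(D\log D))$ on every regular network with $\Delta=1$.

## Appendix A. One step along a chain

We prove (4). For each $k\ge1$ consider two objects: the pattern in which forward and backward men alternate in the order of $B_k$, and the costs of $w_k$ indexed by the positions of her forward and backward suitors. By Lemma 1(i), all these objects are independent. The patterns are uniform and the costs are independent and uniform. The variable $z_k$ depends only on objects with index larger than $k$. Condition on $z_k=z<\infty$, and write $n^\pm=n_k^\pm$.

Given $\rho_k=\rho\ge1$, comparison of the costs of $w_k$ gives $P(z_{k-1}\le t)\le t/(t+\rho)$ for all $t>0$. Therefore
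$$\langle z_{k-1}^{-1/2}\mid\rho\rangle\le\frac12\int_0^\infty\frac{dt}{\sqrt t\,(t+\rho)}=\frac\pi{2\sqrt\rho}.$$
This average is also at most $1$. It is thus at most $2(\rho+1)^{-1/2}$ for every $\rho\ge0$.

Generate the pattern of $B_k$ by giving its active men independent uniform times in $[0,1]$. The time $\beta$ of the $z$-th forward man has the Beta$(z,n^++1-z)$ distribution. Given $\beta$, the variable $\rho$ is binomial with parameters $n^-$ and $\beta$, so $\langle(\rho+1)^{-1}\mid\beta\rangle\le1/((n^-+1)\beta)$. Hence
$$\langle(\rho+1)^{-1/2}\rangle\le\frac{\langle\beta^{-1/2}\rangle}{\sqrt{n^-+1}}=\frac1{\sqrt{n^-+1}}\,\frac{\Gamma(z-\frac12)}{\Gamma(z)}\,\frac{\Gamma(n^++1)}{\Gamma(n^++\frac12)} .$$
The sequence $\sqrt z\,\Gamma(z-\frac12)/\Gamma(z)$ decreases from its value $\sqrt\pi$ at $z=1$. By log-convexity of $\Gamma$, the last ratio is at most $\sqrt{n^++1}$. This proves (4).

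## Appendix B. The local integral

We prove (10). Divide the domain of $I$ into cells on which $\sigma$ is fixed and $b_j\in[b-1/D,b)$, where $b$ is a positive multiple of $1/D$. There are at most $(D+1)(D^2+1)$ cells, and $b\le d+1/D$. Replacing $b_j$ by $b$ in (8) changes $f^D$ by a factor of at most $e$.

For a given cell put
$$a=a_0^2/b\le D^2,\qquad m=1-\sigma,\qquad m_0=1-s=ab/d .$$
The indicator of $b_j\le b$ is at most $\sum_{i_0}\exp\big(a(b/p-\sum_{i\ne i_0}x_i)\big)$, where $i_0$ runs over the married acquaintances. If there are none, we use one term and omit no index.

Let $H$ be the binary entropy. Integrating, and using $1/\varphi(a)\le1+a$, we bound the measure of the cell by
$$D(1+a)\exp\Big(D\big[H(\sigma)+\sigma\log\gamma-\sigma a+m\log\varphi(a)+m_0\big]\Big). \tag{B1}$$

Let $\tau$ be the share of the first term in the sum (8), evaluated at $b$, and put $m'=1-\tau$. Then
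$$\log f=H(\tau)-\tau\log\gamma-\tau b+m'\log\big(d(m+\omega)\varphi(b)/e\big).$$
Let $R$ be the sum of this expression and the square bracket in (B1). Put $u=\log(a/a_0)=-\log(b/a_0)$. Using $\gamma=e/a_0$ and $d=a_0^2/m_0$, we find
$$R=-K(\sigma,a)-K(\tau,b)+(\sigma-\tau)(1+u)+m_0-m'+m'\log\frac{m+\omega}{m_0}.$$
Since $\log z\le z-1$,
$$m_0-m'+m'\log\frac{m+\omega}{m_0}\le-(\sigma-\tau)+\frac{(\sigma-s)(\tau-s)+\omega}{m_0}.$$
With $2(\sigma-s)(\tau-s)\le(\sigma-s)^2+(\tau-s)^2$ this gives
$$R\le-J(\sigma,a)-J(\tau,b)+\omega/m_0 .$$

By (11), $J(\tau,b)\ge0$. The hypothesis of (10) then yields $R+\Psi(\sigma)\le\omega/m_0+1/D$. As $1/m_0\le1.02$ and $D\ge25$, summing over the cells gives
$$I\le(D+1)(D^2+1)\cdot D(1+D^2)\cdot e^2\,(e^2D)^{1.02}\le D^9 .$$

To obtain (14), take $\Psi=0$ and insert the weights $e^{\theta_j+\chi_j}$ in (7). Singles contribute to neither $\theta_j$ nor $\chi_j$. The weight $e^{\chi_j}$ multiplies the bound $\varphi(b_j)$, and hence $f_j$, by at most $1+2/\lambda$. After Finner's inequality, the weight $e^{D\theta_j}$ is at most a factor $e$ for each married man with $x_i\le b/(\lambda d)$. This adds at most $2b/(\lambda d)$ to his integral. Since $b/\varphi(a)\le b+ab\le3d$, each of these integrals grows by a factor of at most $1+6/\lambda$. The bound on $I$ is thus multiplied by at most $e^{8D/\lambda}$, which proves (14).

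## Appendix C. Lower bounds on $J$

Recall that $a_0\ge4$, and write $v=e^{-a}$.

*Proof of (11) for $\sigma\ge s$.* Put $\xi=\log(\sigma/s)$ and $z=\log(\sigma/v)=a-a_0+\xi$. Then
$$K\ge\sigma(z-1+e^{-z}),\qquad\log(a/a_0)\le(z-\xi)/a_0 .$$
For $0\le h<1$, the minimum over $z$ of $z-1+e^{-z}-hz$ is $-(1-h)\log(1-h)-h\ge-h^2$. Taking $h=(\sigma-s)/(\sigma a_0)$ gives
$$J\ge\frac{(\sigma-s)\xi}{a_0}-\frac{(\sigma-s)^2}{\sigma a_0^2}-\frac{(\sigma-s)^2}{2(1-s)} .$$
By concavity of the logarithm on $[s,1]$, we have $\xi\ge a_0(\sigma-s)/(1-s)$. So half of the first term cancels the last one. In the other half we use $\xi\ge(\sigma-s)/\sigma$, and obtain
$$J\ge\frac{(\sigma-s)^2}\sigma\Big(\frac1{2a_0}-\frac1{a_0^2}\Big)\ge\frac{(\sigma-s)^2}{4\sigma a_0}\ge\Psi_1(\sigma).$$

*Proof of (11) for $\sigma<s$.* For $a\le a_0$ we have $v\ge s$. As $a\ge1-v$,
$$a\,\partial_aJ=\frac{a(\sigma-v)}{1-v}+s-\sigma\le s-v\le0 .$$
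We may therefore assume $a\ge a_0$. Then the first two terms of $J$ are nonnegative. Put $W=(s-\sigma)^2/(sa_0)$.

If $v\ge(s+\sigma)/2$, then $K\ge(v-\sigma)^2/(2v)\ge(s-\sigma)^2/(8s)\ge W/2$. Otherwise $a-a_0=\log(s/v)\ge(s-\sigma)/(2s)$, which gives $(s-\sigma)\log(a/a_0)\ge0.4\,W$.

The last term of $J$ has absolute value at most $0.04\,W$, because $sa_0\le4e^{-4}$. In both cases $J\ge W/4\ge\Psi_1(\sigma)$.

*Proof of (12).* For $\sigma\le s$ it follows from $J\ge0$. Let $\sigma>s$ and put $z=(a/\log D-1)_+$. Then
$$\log(a/a_0)\le z-\log(a_0/\log D).$$
Maximizing $\sigma z-K$ over $\sigma$ gives
$$(\sigma-s)z-K\le\log\big(1+e^{-a}(e^z-1)\big)\le1/D .$$
The last step is trivial if $z=0$, and otherwise follows from $z\le a-\log D$. Finally $(\sigma-s)^2/(2(1-s))\le(\sigma-s)/2$. These three estimates give (12).
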